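# Sharp Thresholds for Joint Inference on Group Membership under Arbitrary Cross-Sectional Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to first order, when a joint confidence set can rule out a false group membership if it must treat units symmetrically and remain valid under arbitrary dependence between them. Suppose that each of $N$ units is observed for $T$ periods and its observations are i.i.d. over time, with a law in a weakly closed class. For $\log N=O(T)$ and a regular compact set of true laws, the threshold is given by a sum of two Kullback–Leibler divergences. For Gaussian errors with unknown unit-specific variances, we find the critical separation between equally noisy groups at every panel length $T\ge2$. With $T$ fixed it has order $\log N$, whereas a Bonferroni correction needs at least $N^{1/T-o(1)}$. Both thresholds are attained by sets with finite-sample coverage. Under conditions on identification, design and group sizes, they are also attained when the coefficients are unknown.

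*Keywords:* panel data, latent groups, joint confidence set, familywise error rate, arbitrary dependence, large deviations

*JEL codes:* C12, C23, C38

## 1. Introduction

In a grouped panel model, each unit follows one of finitely many regression curves, and the researcher must infer which one (Bonhomme and Manresa 2015; Su, Shi, and Phillips 2016). Dzemski and Okui (2018) introduced confidence sets that cover all $N$ memberships at once. They test each unit at level $\alpha/N$. This accommodates unit-specific error distributions and requires no model for the dependence between units.

The correction is expensive in short panels, because extreme quantiles of a studentized statistic are very large. Dzemski and Okui reduce the cost by discounting units that are easy to classify, and they interpret this as a data-driven allocation of error probability. They leave open how much any such method could gain. Since the union bound is tight under arbitrary dependence, one might expect little. We show that the gain can be exponential, and we find its exact limit.

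Our main result concerns units whose observations are i.i.d. over time with laws $F_1,\dots,F_N$. Let $\mathcal F_g$ be the weakly closed class of laws permitted for a member of group $g$. Define

$$I_g(F,H)=\inf_{Q\in\mathcal F_g}\big\{\mathrm{KL}(F\|Q)+\mathrm{KL}(Q\|H)\big\},\qquad \Lambda_N=\sum_{j=1}^N e^{-T I_g(F_1,F_j)}. \tag{1}$$

Suppose that $\log N=O(T)$ and that the true laws lie in a regular compact set. If $\Lambda_N$ is exponentially small, our confidence set excludes group $g$ for unit 1 with probability tending to one, whatever the dependence. If $\Lambda_N$ is exponentially large and the units happen to be independent, no valid symmetric set excludes it with limiting probability above $\alpha$ (Theorem 2).

A Bonferroni correction earns only the first divergence in (1). For example, if errors are assumed only to be symmetric, Bonferroni tests have no asymptotic power once $T$ is a fixed fraction below $\log_2N$, however far apart the groups are. The optimal set has no such barrier.

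For Gaussian errors with unknown unit-specific variances we cover every panel length $T\ge 2$. Consider two large, equally noisy groups whose regression curves are at Euclidean distance $D$, measured in error standard deviations. Almost all false memberships can be excluded above the boundary

$$q_{\alpha,T}\big(\sqrt{T+D^2}-\sqrt T\big)=\log N, \tag{2}$$

and not below it (Theorem 3). Here $q_{\alpha,T}$ is the lower $\alpha$-quantile of the $\chi_T$ distribution. For fixed $T$, this lowers the required separation from a power of $N$ to $\log N/q_{\alpha,T}$.

These lower bounds use dependence that links different units in different periods. We also study dependence confined to the same period. For two known Gaussian means, with $T\to\infty$ and $T\log T=o(\log N)$, the sharp boundary is then $D^2=4\log N$ (Theorem 4).

All power statements are first order. We claim no improvement at the small values of $N$ in the applications of Dzemski and Okui, and we do not treat serial correlation within a unit.

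Section 2 reviews earlier work and Section 3 sets out the models. Section 4 constructs the confidence sets and Section 5 gives the thresholds. Proofs are in the Appendix.

## 2. Related Literature

The asymptotic theory of Dzemski and Okui (2018) requires $\log N=o(T^{1/3})$. In shorter panels their procedure is justified under normality with known coefficients. Nishi and Okui (2026) use unit-wise membership sets for inference on coefficients, and Hur, Nath, and Allen (2026) construct conformal sets for the cluster label of a new observation. These papers do not study the optimal power of joint sets.

Maximizing over a confidence set for nuisance parameters is due to Berger and Boos (1994). Related preliminary steps appear in Romano, Shaikh, and Wolf (2014), Chernozhukov, Chetverikov, and Kato (2019), and Zrnic and Fithian (2024). Those steps hold simultaneously over all coordinates. Ours has no correction for $N$ and may fail for many units. We control its failures by Markov's inequality, in the spirit of Rüger (1978). The use of cell frequencies in optimal tests follows Hoeffding (1965).

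Pooling variance information across many $t$-tests is well established (Smyth 2004). Westfall, Kropf, and Finos (2004) obtain familywise error control for jointly normal replicates. Ignatiadis, Wang, and Ramdas (2024) and Ignatiadis and Roquain (2026) address the false discovery rate. The closest power analysis is that of Guo and Romano (2017). For $\log N/T\to R$, they derive the Bonferroni threshold $e^{2R}-1$ for the squared effect size, and they improve it by screening under restrictions on the dependence. In our problem the optimal threshold, with no such restriction, is $2R+R^2$.

Optimality results for Holm's method (Gordon and Salzman 2008) concern procedures based on a given list of $p$-values. Our lower bounds allow any use of the data. The procedure in Theorem 4(i) is a form of split-sample testing in order (see Zhao, Small, and Rosenbaum 2018). What is new in that theorem is the matching lower bound.

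## 3. Setting

The *record* of unit $i$ is $W_i=(y_i,X_i)$, where $y_i\in\mathbb R^T$, the matrix $X_i$ has rows $x_{it}'\in\mathbb R^p$, and

$$y_i=X_i\beta^0_{g_i^0}+u_i,\qquad g_i^0\in\mathbb G=\{1,\dots,G\}.$$

Both $p$ and $G\ge2$ are fixed. A model assigns a family $\mathcal Q(b)$ of laws for a record to each $b$ in a set $\Theta\subset\mathbb R^p$. A data generating process (DGP) consists of coefficients, memberships, and **any** joint law of the records whose $i$th marginal lies in $\mathcal Q(\beta^0_{g_i^0})$. When the coefficients are unknown, we label the groups in increasing order of their first coefficient.

**Model 1 (General errors).** The pairs $(y_{it},x_{it})$ are i.i.d. over $t$ with law $F_i\in\mathcal F(\beta^0_{g^0_i})$. The classes have a closed graph: if $b_n\to b$, $Q_n\in\mathcal F(b_n)$ and $Q_n\to Q$ weakly, then $Q\in\mathcal F(b)$. We write $\mathcal F_g=\mathcal F(\beta_g^0)$.

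With $u=y-x'b$, one example is conditional symmetry of $u$ given $x$. Another is the moment class

$$\mathbb E[u\mid x]=0,\qquad \mathbb E u^4\le \bar k\,(\mathbb E u^2)^2<\infty .$$

To see that its graph is closed, note that the Paley–Zygmund inequality bounds the variances along a weakly convergent sequence. Uniform integrability and Fatou's lemma then preserve both restrictions.

**Model 2 (Gaussian errors).** Here $T\ge2$ and $u_i\mid X_i\sim\mathcal N(0,\sigma_i^2I_T)$, with $\sigma_i>0$ unknown and the law of $X_i$ unrestricted. Known time-varying coefficients are included, by taking the $G$ regression curves as the columns of $X_i$.

## 4. Procedure

### 4.1. Definition of an honest confidence set

A joint confidence set is described by sets $\widehat C_i\subset\mathbb G$. A set that is not a product can be replaced by its projections without changing which memberships it excludes. The set is *honest* if, under every DGP,

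$$P\big(g_i^0\in\widehat C_i\text{ for all }i\big)\ge1-\alpha .$$

It is *symmetric* if permuting the records permutes the sets $\widehat C_i$ in the same way. Randomization is allowed. Any honest set becomes symmetric when the units are first put in random order, so symmetry only rules out prior information carried by the index $i$. Error probabilities are read as outer probabilities where necessary.

### 4.2. Motivation of the approach

The union bound is a sum of $N$ error probabilities. A Bonferroni correction replaces each term by its worst case over the nuisance parameter. We estimate the sum instead. This is possible even when the bound on each term fails with a probability that does not shrink with $N$.

**Lemma 1.** *Let $p_j\ge0$ be constants with sum $L>\gamma>0$. Let $\hat p_j\ge0$ be arbitrarily dependent random variables with $P(\hat p_j<p_j)\le\epsilon$. Then*

$$P\Big(\sum_j\hat p_j\le\gamma\Big)\le\frac{\epsilon L}{L-\gamma}.$$

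*Proof.* The event implies $\sum_jp_j1\{\hat p_j<p_j\}\ge L-\gamma$. This sum has mean at most $\epsilon L$. ∎

The lemma suggests formula (1). About $\sum_je^{-T\mathrm{KL}(Q\|F_j)}$ records look like typical samples from $Q$, so there cannot be many more units with law $Q$. Each such unit imitates unit 1 with probability about $e^{-T\mathrm{KL}(F_1\|Q)}$. The product of these quantities is the relevant error bound.

### 4.3. Procedures for computing confidence sets

Write $\alpha=\alpha_0+\alpha_1$, with $\alpha_0=0$ if the coefficients are known. We first define sets $\widehat C_i(\beta)$ for given coefficients $\beta=(\beta_1,\dots,\beta_G)$.

**The KL procedure (Model 1).** Partition $\mathbb R^{1+p}$ into $m_T$ cells. Let $[Q]$ be the vector of cell probabilities of a law $Q$, and let $\hat f_i$ be the vector of cell frequencies of unit $i$. Set

$$n_T=(T+1)^{m_T},\qquad\gamma=\frac{\alpha_1}{2Gn_T},\qquad r_T=\frac1T\log\frac{n_T}{\gamma}.$$

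With $\sup\emptyset=0$, define

$$\widehat L_g(s)=\sum_{j=1}^N\sup\Big\{e^{-T\mathrm{KL}(s\|[Q])}:Q\in\mathcal F(\beta_g),\ \mathrm{KL}(\hat f_j\|[Q])\le r_T\Big\}.$$

The confidence set is $\widehat C_i(\beta)=\{g:\widehat L_g(\hat f_i)>\gamma\}$.

**The NORM procedure (Model 2).** Choose constants $a,\gamma>0$ and $0<\delta<1/2$ with

$$(\sqrt{a+\delta}+\sqrt\gamma)^2\le\alpha_1 .$$

Let $t_*$ be the upper $\delta/(G-1)$ quantile of the $t_{T-1}$ distribution, and put $\rho=\{1+t_*^2/(T-1)\}^{1/2}$. Define

$$R_i(g)=\|y_i-X_i\beta_g\|,\qquad R_i=\min_gR_i(g),\qquad \bar\sigma_i=\frac{\max\{R_i(g):R_i(g)\le\rho R_i\}}{q_{a,T}} .$$

With $\pi(x)=\mathbb E\exp(-x\chi_T-x^2/2)$, the critical value is

$$\hat c=\inf\Big\{c\ge0:(G-1)\sum_{j=1}^N\pi(c/\bar\sigma_j)\le\gamma\Big\}.$$

The confidence set is $\widehat C_i(\beta)=\{g:R_i(g)-R_i\le\hat c\}$. The statistic is a difference of residual norms that are neither squared nor studentized. Computing $\hat c$ requires solving one monotone equation.

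### 4.4. Unknown coefficients

Fix a small $\kappa>0$. Let $B_i$ be a confidence set for unit $i$'s own coefficient, with error probability at most $\alpha_0\kappa$. In Model 1, take

$$B_i=\Big\{b\in\Theta:\mathrm{KL}(\hat f_i\|[Q])\le T^{-1}\log\big(n_T/(\alpha_0\kappa)\big)\text{ for some }Q\in\mathcal F(b)\Big\}.$$

In Model 2, take the usual $F$-ellipsoid if $X_i$ has rank $p<T$, and $\Theta$ otherwise.

Let $\widehat{\mathcal B}$ consist of the ordered $\beta\in\Theta^G$ for which at most $\kappa N$ of the sets $B_i$ miss all of $\beta_1,\dots,\beta_G$. With known coefficients, put $\widehat{\mathcal B}=\{\beta^0\}$. The reported set is

$$\widehat C_i=\bigcup_{\beta\in\widehat{\mathcal B}}\widehat C_i(\beta).$$

**Theorem 1.** *The KL procedure is honest in Model 1, and the NORM procedure is honest in Model 2. This holds in finite samples, with known or unknown coefficients.*

Coverage requires no separation between groups and no restriction on group sizes.

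## 5. Asymptotic results

### 5.1. Asymptotic framework and assumptions

Limits are taken as $N\to\infty$, with $T=T_N$ and $\alpha\in(0,1)$ fixed. The following assumptions describe where power is evaluated. They do not restrict the DGPs over which honesty is required.

**Assumption 1 (Model 1).**

(i) $T\to\infty$ and $\log N=O(T)$. The coefficients and the law $F_1=F$ do not depend on $N$.

(ii) $m_T\log T=o(T)$. For each compact set, the largest diameter of a cell meeting it tends to zero.

(iii) All $F_j$ lie in a fixed weakly compact set $\mathcal S$ of laws with densities relative to a common $\sigma$-finite measure. If $H_n\to H$ in $\mathcal S$ and $\mathrm{KL}(Q\|H)<\infty$, then the densities satisfy $\mathbb E_Q|\log(h_n/h)|\to0$.

(iv) If the coefficients are unknown, then $\Theta$ is compact and each group has more than $2\kappa N$ members. Moreover, the first coefficients of the groups are distinct, and each law in $\mathcal S$ belongs to only one $\mathcal F(b)$.

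A slowly refined grid on an expanding cube satisfies (ii). Part (iii) holds for every finite $\mathcal S$. It also holds for Gaussian errors with a common regressor law and variances in a compact subinterval of $(0,\infty)$, since finite divergence from a Gaussian implies a finite second moment.

**Assumption 2 (Model 2).**

(i) For positive sequences $\sigma$ and $D$, we have $\sigma_j\le\sigma$ and $\|X_j(\beta_g^0-\beta_h^0)\|\ge D\sigma$ almost surely, for all $j$ and $g\ne h$.

(ii) If the coefficients are unknown, then $T>p$ and each group has more than $2\kappa N$ members. Moreover, the eigenvalues of all $X_j'X_j/T$ lie in a fixed compact subinterval of $(0,\infty)$, and $\sqrt T\min_{g\ne h}|\beta^0_{g,1}-\beta^0_{h,1}|/\sigma\to\infty$.

All lower bounds below hold even for procedures that know the coefficients.

### 5.2. The KL procedure

**Theorem 2.** *Suppose that Assumption 1 holds. Fix $g\in\mathbb G$ and define $\Lambda_N$ by (1).*

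*(i) If $\limsup T^{-1}\log\Lambda_N<0$, the KL procedure satisfies $P(g\notin\widehat C_1)\to1$, whatever the dependence between units.*

*(ii) If $\liminf T^{-1}\log\Lambda_N>0$ and the units are independent, every honest symmetric confidence set satisfies $\limsup P(g\notin\widehat C_1)\le\alpha$.*

One procedure therefore attains the threshold for each unit and each population, without knowing $\mathcal S$. With known coefficients the proof does not use the regression structure. It also gives the threshold for familywise error control with any weakly closed composite null hypothesis.

Suppose that $\mathcal S$ is finite and that each of its laws is shared by a nonvanishing fraction of the units. The critical value of $\log N/T$ is then

$$R^*=\min_{H\in\mathcal S}I_g(F,H). \tag{3}$$

### 5.3. The NORM procedure

Write $\psi_a=q_{a,T}(\sqrt{T+D^2}-\sqrt T)$.

**Theorem 3.** *Consider Model 2 with any sequence $T\ge2$.*

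*(i) Suppose that Assumption 2 holds and $\liminf\psi_a/\log N>1$, where $a$ is the tuning constant of the NORM procedure. Whatever the dependence between units,*

$$\min_iP\big(\widehat C_i\subset\{g_i^0\}\big)\to1 .$$

*(ii) Suppose that the units are independent, the $X_j$ are identically distributed, and $N^{1-o(1)}$ members of group $g\neq g_1^0$ have $\sigma_j=\sigma_1$. Suppose that $\|X_1(\beta_g^0-\beta^0_{g_1^0})\|\le D\sigma_1$ almost surely. If $\limsup\psi_a/\log N<1$ for some $a\in(\alpha,1)$, then every honest symmetric confidence set satisfies*

$$\limsup P(g\notin\widehat C_1)\le\alpha/a<1 .$$

In both parts $a$ can be taken arbitrarily close to $\alpha$. Also, $q_{a,T}/q_{\alpha,T}\to1$ uniformly in $T$ as $a\to\alpha$, because the quantiles are continuous and monotone in $a$ and $q_{a,T}/\sqrt T\to1$. This gives the boundary (2). If $T\to\infty$, we may let $a\uparrow1$ in (ii), and the bound becomes $\alpha$.

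### 5.4. Comparison with the Bonferroni correction and unit selection

**Proposition 1.** *Consider a test based on $W_1$ whose size over $\mathcal Q(\beta_g^0)$ is $O(1/N)$. Its power tends to zero in each of the following cases.*

*(i) In Model 1, $T\to\infty$, the coefficients and $F_1=F$ are fixed, and*

$$\liminf\frac{\log N}T>R_B:=\inf_{Q\in\mathcal F_g}\mathrm{KL}(F\|Q).$$

*(ii) In Model 2, $\|X_1(\beta_g^0-\beta^0_{g_1^0})\|\le D\sigma_1$ almost surely, and*

$$\limsup\frac{T\log(1+D^2/T)}{2\log N}<1 .$$

The infimum in (1) is attained when finite (Lemma B.3). Hence, if $R_B<\infty$, we have $R^*>R_B$ unless the population itself contains a least favorable null law.

The ratio can be arbitrarily large. Let the two groups have laws $\mathcal N(0,1)$ and $F=\mathcal N(\Delta,1)$, and use the symmetric class or the moment class with $\bar k\ge3$. Taking $Q=\frac12\mathcal N(\Delta,1)+\frac12\mathcal N(-\Delta,1)$ gives $R_B\le\log2$. For any null law $Q$, put $\omega=Q(y>\Delta/2)$, which is bounded away from one, and put $\ell=-\log\Phi(-\Delta/2)$. Inequality (5) below gives

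$$R^*\ge\inf_\omega\big\{\tfrac12\log(1/\omega)+\min(\omega,1-\omega)\,\ell\big\}-2\log2 .$$

The right side tends to infinity with $\Delta$.

For equally noisy Gaussian groups, the first-order values of $D^2$ are as follows.

| | $T$ fixed | $\log N/T\to R\in(0,\infty)$ | $\log N=o(T)$ |
|---|---|---|---|
| Sufficient with known variances | $2\log N$ | $2RT$ | $2\log N$ |
| Sharp threshold (Theorem 3) | $(\log N/q_{\alpha,T})^2$ | $(2R+R^2)T$ | $2\log N$ |
| Necessary for Bonferroni | $N^{2/T-o(1)}$ | $(e^{2R}-1)T$ | $2\log N$ |

**Remark 1.** Unit selection does not close the gap. With two known means, the procedures of Dzemski and Okui reduce to one-sided $t$-tests, and a unit is discounted only after one of its memberships is rejected. If Proposition 1(ii) applies to every unit, only $o_p(N)$ units have a rejection at level $2\alpha/N$. By induction over the iterations, the effective number of units stays above $N/2$ with probability tending to one. The share of singleton sets therefore vanishes.

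### 5.5. Dependence confined to the same period

**Theorem 4.** *Consider Model 2 with $G=2$, $x_{it}=1$ and known means $0$ and $\Delta>0$. Put $D=\sqrt T\Delta$. Require honesty only over DGPs whose cross-sections $(y_{1t},\dots,y_{Nt})$ are i.i.d. over $t$. Evaluate power at independent units with $\sigma_i=1$ and memberships drawn by fair coins. Let $T\to\infty$ with $T\log T=o(\log N)$.*

*(i) If $\liminf D^2/\log N>4$, some honest symmetric set excludes the false membership of unit 1 with probability tending to one.*

*(ii) If $\limsup D^2/\log N<4$, every honest symmetric set excludes it with probability at most $\alpha+o(1)$.*

We do not determine the threshold for this smaller class of DGPs when $T$ is fixed or proportional to $\log N$.

# Appendix

## A. Proofs of main results

We use the following standard facts. The frequency vector $\hat f_j$ takes at most $n_T$ values, and

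$$P(\hat f_j=s)\le e^{-T\mathrm{KL}(s\|[F_j])},\qquad P\big(\mathrm{KL}(\hat f_j\|[F_j])>r\big)\le n_Te^{-Tr} \tag{4}$$

(Cover and Thomas 2006, Chapter 11). Divergence is jointly lower semicontinuous under weak convergence (Dupuis and Ellis 1997, Lemma 1.4.3). Pinsker's inequality states that $\|s-s'\|_1^2\le2\mathrm{KL}(s\|s')$. Finally, the data processing inequality gives, for any event $A$,

$$\mu(A)\log\frac1{\nu(A)}\le\mathrm{KL}(\mu\|\nu)+\log2. \tag{5}$$

### Proof of Theorem 1

With unknown coefficients, the expected number of sets $B_i$ that miss the unit's true coefficient is at most $\alpha_0\kappa N$. Markov's inequality gives $P(\beta^0\notin\widehat{\mathcal B})\le\alpha_0$. It remains to bound the error probability of the sets $\widehat C_i(\beta^0)$ by $\alpha_1$.

*KL procedure.* An error requires a pair $(g,s)$ such that some member of $g$ has frequency vector $s$ and $\widehat L_g(s)\le\gamma$. Fix a pair, and put $p_j=1\{g_j^0=g\}P(\hat f_j=s)$ and $L=\sum_jp_j$.

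If $L\le2\gamma$, the first event has probability at most $2\gamma$. Suppose that $L>2\gamma$. By (4), the $j$th term of $\widehat L_g(s)$ is below $p_j$ with probability at most $\gamma$. Lemma 1 then bounds the probability of the second event by $\gamma L/(L-\gamma)\le2\gamma$. Summing over at most $Gn_T$ pairs gives $\alpha_1$.

*NORM procedure.* If $\bar\sigma_j<\sigma_j$, then either $\|u_j\|<q_{a,T}\sigma_j$ or $R_j(g_j^0)>\rho R_j$. Apply Lemma B.2(i) and (ii) conditionally on $X_j$. This gives

$$P(\bar\sigma_j<\sigma_j)\le\epsilon:=a+\delta,\qquad P\big(R_j(g_j^0)-R_j>c\big)\le p_j(c):=(G-1)\pi(c/\sigma_j).$$

The function $\sum_jp_j(c)$ decreases continuously from $(G-1)N$ to zero. Choose $c^*$ at which it equals $L=\gamma+\sqrt{\epsilon\gamma}$.

If $\hat c<c^*$, then $(G-1)\sum_j\pi(c^*/\bar\sigma_j)\le\gamma$. By Lemma 1 this has probability at most $\epsilon+\sqrt{\epsilon\gamma}$. An error together with $\hat c\ge c^*$ has probability at most $L$. The total is $(\sqrt\epsilon+\sqrt\gamma)^2\le\alpha_1$. ∎

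### Proof of Theorem 2

*Part (i).* Assumption 1(ii) gives $n_T=e^{o(T)}$, $\gamma=e^{-o(T)}$ and $r_T\to0$. Also, $\mathbb E\|\hat f_1-[F]\|_1\le\sqrt{m_T/T}\to0$. By Lemma B.4 there is a sequence $\epsilon_N\to0$ such that, with probability tending to one,

$$\|\hat f_1-[F]\|_1\le\epsilon_N\quad\text{and}\quad\|\beta_g-\beta_g^0\|\le\epsilon_N\ \text{ for all }\beta\in\widehat{\mathcal B}.$$

Let $J_N(s)$ be the infimum of $\mathrm{KL}(s'\|[Q])$ over probability vectors $s'$, coefficients $b$ and laws $Q$ satisfying

$$\|s'-[F]\|_1\le\epsilon_N,\quad\|b-\beta_g^0\|\le\epsilon_N,\quad Q\in\mathcal F(b),\quad\mathrm{KL}(s\|[Q])\le r_T. \tag{6}$$

On the preceding event, $\widehat L_g(\hat f_1)\le U_N:=\sum_je^{-TJ_N(\hat f_j)}$ for every $\beta\in\widehat{\mathcal B}$. By (4), which involves only marginal laws,

$$\mathbb EU_N\le n_T\sum_je^{-Tk_N(F_j)},\qquad k_N(H):=\min_s\big\{J_N(s)+\mathrm{KL}(s\|[H])\big\},$$

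where $s$ ranges over frequency vectors. We claim that, for any $M,\eta>0$ and all large $N$,

$$k_N(H)\ge\min\{I_g(F,H),M\}-\eta\quad\text{for all }H\in\mathcal S. \tag{7}$$

Suppose not. Along a subsequence there are laws $H_N\to H$ in $\mathcal S$, and $s_N,s_N',b_N,Q_N$ satisfying (6), such that

$$\mathrm{KL}(s_N'\|[Q_N])+\mathrm{KL}(s_N\|[H_N])<\min\{I_g(F,H_N),M\}-\eta. \tag{8}$$

Let $\mu_N$ have cell probabilities $s_N$ and the conditional laws of $H_N$ within cells. Let $\mu_N'$ have cell probabilities $s_N'$ and the conditional laws of $Q_N$. The left side of (8) equals $\mathrm{KL}(\mu_N'\|Q_N)+\mathrm{KL}(\mu_N\|H_N)$.

By Lemma B.3(i), $\mu_N$ converges to some $Q$ along a further subsequence. Pinsker's inequality and Lemma B.3(ii) give $Q_N\to Q$ and $\mu_N'\to F$. The closed graph gives $Q\in\mathcal F_g$. By lower semicontinuity, the lower limit of the left side of (8) is at least $I_g(F,H)$. By Lemma B.3(iii), the right side tends to $\min\{I_g(F,H),M\}-\eta$. This contradiction proves (7).

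It follows that $\mathbb EU_N\le n_Te^{\eta T}(\Lambda_N+Ne^{-MT})$. For large $M$ and small $\eta$, this is exponentially small in $T$. Hence $P(U_N>\gamma)\to0$.

*Part (ii).* Fix $a\in(0,1)$. Choose $\eta>0$ and $M$ such that $\Lambda_N\ge e^{6\eta T}$ and $N\le e^{MT}$ for large $N$. Using Lemma B.3(iii) and Assumption 1(iii), give each $H\in\mathcal S$ a neighborhood as follows.

- If $I_g(F,H)=\infty$, require $I_g(F,\cdot)\ge M$ on the neighborhood.
- Otherwise choose $Q\in\mathcal F_g$ attaining $I_g(F,H)$. For $H'$ in the neighborhood, require $I_g(F,H')\ge I_g(F,H)-\eta$ and $\mathbb E_Q|\log(h'/h)|\le\eta(1-a)/2$.

Take a finite subcover. Units in neighborhoods of the first kind contribute at most one to $\Lambda_N$. So, for large $N$, some neighborhood of the second kind contains the laws of at least

$$\exp\big[T\{\mathrm{KL}(F\|Q)+\mathrm{KL}(Q\|H)+4\eta\}\big]$$

units other than unit 1. By passing to subsequences, we may take this neighborhood, and hence $H$ and $Q$, to be fixed.

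For each such unit $j$, let $A_j$ be the set of records $(z_1,\dots,z_T)$ on which

$$\sum_t\log\frac{dQ}{dH}(z_t)\le T\{\mathrm{KL}(Q\|H)+\eta\}\quad\text{and}\quad\sum_t\log\frac h{f_j}(z_t)\le T\eta,$$

where $f_j$ is the density of $F_j$. The law of large numbers and Markov's inequality give $Q^{\otimes T}(A_j)\ge a$ for large $N$, uniformly in $j$. On $A_j$ we have $F_j^{\otimes T}\ge t_jQ^{\otimes T}$, with $t_j=\exp[-T\{\mathrm{KL}(Q\|H)+2\eta\}]$. Put $t_j=0$ for the other units. Then

$$\sum_{j\ne1}t_j\ge\exp\big[T\{\mathrm{KL}(F\|Q)+2\eta\}\big].$$

Let $A_1$ be the set on which $dF^{\otimes T}/dQ^{\otimes T}\le\exp[T\{\mathrm{KL}(F\|Q)+\eta\}]$. Its probability under $F^{\otimes T}$ tends to one. For every fixed $\theta$, Lemma B.1 therefore applies when $N$ is large. Let $N\to\infty$, then $\theta\downarrow0$ and $a\uparrow1$. ∎

### Proof of Theorem 3

By passing to subsequences, assume that $T$ is constant or tends to infinity. Write $q=q_{a,T}$.

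*Part (i).* Normalize $\sigma=1$, and choose $\eta>0$ with $(1+\eta)^3<\liminf\psi_a/\log N$. Since $\psi_a\le qD^2/(2\sqrt T)$ and $q=O(\sqrt T)$, we have $D\to\infty$. By Lemma B.4, it suffices to work, for an arbitrary constant $M$, on the event

$$\|X_j(\beta_g-\beta_g^0)\|\le M\quad\text{for all }j,\ g\text{ and }\beta\in\widehat{\mathcal B}.$$

All bounds below are uniform over $\beta\in\widehat{\mathcal B}$. Put $\zeta_j=\|u_j\|/\sigma_j\sim\chi_T$, so that $R_j(g_j^0)\le\zeta_j+M$.

*Step 1: the critical value.* With probability tending to one,

$$q\bar\sigma_j\le(1+\eta)(\zeta_j+M)\quad\text{for all }j. \tag{9}$$

If $T\to\infty$, this holds because $\rho\to1$. If $T$ is constant, then $D\ge\log N/q$ eventually, while $\max_j\zeta_j=O_p(\sqrt{\log N})$ by the union bound. With probability tending to one, every false group $h$ of every unit $j$ then satisfies

$$R_j(h)\ge D-\zeta_j-M>\rho(\zeta_j+M)\ge\rho R_j .$$

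In that case $q\bar\sigma_j=R_j(g_j^0)$, which gives (9).

By (9), $q\bar\sigma_j\le\max\{(1+\eta)^2\zeta_j,M'\}$, where $M'=(1+\eta)^2M/\eta$. Put $c_0=(1+\eta)^3\log N/q$. Since $\pi(x)\le e^{-x^2/2}$,

$$\sum_j\pi(c_0/\bar\sigma_j)\le\sum_j\pi\Big(\frac{(1+\eta)\log N}{\zeta_j}\Big)+N\exp\Big(-\frac{(\log N)^2}{2M'^2}\Big).$$

By Lemma B.2(iii), the right side has mean at most $N^{-\eta}+o(1)$. Hence $\hat c\le c_0$ with probability tending to one.

*Step 2: the statistic.* Fix $i$. Let $v$ and $s$ be the norms of the components of $u_i$ in and orthogonal to the column space of $X_i$. Uniformly in $i$, we have $v=O_p(1)$ and $s\le\sqrt T+O_p(1)$. On the event $D\ge2(v+M)$, every $h\ne g_i^0$ satisfies

$$\begin{aligned}R_i(h)-R_i&\ge\sqrt{s^2+(D-v-M)^2}-\sqrt{s^2+(v+M)^2}\\&\ge\frac{D^2-2D(v+M)}{\sqrt{T+D^2}+\sqrt T+O_p(1)}=\{1-o_p(1)\}\frac{\psi_a}q .\end{aligned}$$

This exceeds $c_0$ with probability tending to one.

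*Part (ii).* Normalize $\sigma_1=1$. Since $D$ is only an upper bound, we may increase it until $\psi_a=(1-\epsilon)\log N$ for a fixed $\epsilon\in(0,1)$. Let $Q$ be the law of a record in group $g$ with the common regressor law and error variance $v\ge1$, to be chosen below.

Let $j$ be a member of $g$ with $\sigma_j=1$, and let $P_j$ be its law. The set $A_j=\{\|y-X\beta_g^0\|\le q\sqrt v\}$ has $Q$-probability $a$. On this set $dP_j/dQ\ge t$, where

$$\log t=\tfrac T2\log v-\tfrac12(v-1)q^2 .$$

Take $t_j=t$ for these $N^{1-o(1)}$ units and $t_j=0$ for the others.

For unit 1, write $y_1-X_1\beta_g^0=d+Z$. Here $\|d\|\le D$, and $Z$ is standard normal and independent of $d$. Then

$$\log\frac{dP_1}{dQ}-\log t\le\xi:=\frac{(v-1)q^2}2-\Big(1-\frac1v\Big)\frac{\|Z\|^2}2+\frac{d'Z}v+\frac{D^2}{2v}.$$

If $T$ is constant, take $v=D/q$. Then $\xi\le qD+O_p(1)=(1-\epsilon)\log N+O_p(1)$.

If $T\to\infty$, take $v=\sqrt{1+D^2/T}$, so that $T(v-1)=(1-\epsilon+o(1))\log N$. Replacing $q^2$ and $\|Z\|^2$ by $T$ changes $\xi$ by $o_p(T(v-1))$. The term $d'Z/v$ has variance at most $T(v^2-1)/v^2\le2T(v-1)$. The remaining terms sum to

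$$\frac T2\Big\{(v-1)-\Big(1-\frac1v\Big)+\frac{v^2-1}v\Big\}=T(v-1).$$

In both cases, $A_1=\{dP_1/dQ\le N^{1-\epsilon/2}t\}$ has $P_1$-probability tending to one. Since $\sum_jt_j=N^{1-o(1)}t$, Lemma B.1 applies for every fixed $\theta$ and large $N$. Let $N\to\infty$ and then $\theta\downarrow0$. ∎

### Proof of Proposition 1

For any null law $Q$ dominating $P_1$, the power is at most $P_1(dP_1/dQ>N^{1-\epsilon})+O(N^{-\epsilon})$. In case (i), take a near-minimizer in the definition of $R_B$ and apply the law of large numbers.

In case (ii), normalize $\sigma_1=1$ and take the null variance $v=1+D^2/T$. In the notation of the preceding proof,

$$\log\frac{dP_1}{dQ}\le\frac T2\log v+\Big(1-\frac1v\Big)\frac{T-\|Z\|^2}2+\frac{d'Z}v .$$

The random part has mean zero and variance at most $\frac32T(1-1/v)\le\frac32T\log v=O(\log N)$. The conclusion follows by taking $\epsilon$ small. ∎

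### Proof of Theorem 4

*Part (i).* Split the periods into two halves. Call a unit a *candidate* if its first-half mean exceeds $(1-\eta)\Delta$. On the second half, apply a one-sided $t$-test of mean zero at level $\alpha/2$ to each candidate. If all these tests reject, exclude group 1 for all candidates. Otherwise exclude it for none. Treat group 2 symmetrically.

Condition on the first half. A false exclusion of group 1 requires rejection for the lowest-indexed candidate that belongs to group 1. This has probability $\alpha/2$, so the set is honest.

For small $\eta$, the probability that any member of group 1 is a candidate is at most $N\exp\{-(1-\eta)^2\lfloor T/2\rfloor\Delta^2/2\}\to0$. A given member of group 2 is a candidate with probability tending to one.

With probability tending to one, the second-half $t$-statistics of all members of group 2 have numerators at least $D/\sqrt2-\sqrt{2\log N}\ge c\sqrt{\log N}$, for some $c>0$. Their largest denominator is $O_p(1+\sqrt{\log N/T})=o_p(\sqrt{\log N})$. Hence all of them reject.

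*Part (ii).* Suppose that $D^2\le4(1-\epsilon)\log N$. Write $H_1=\mathcal N(0,1)$, $H_2=\mathcal N(\Delta,1)$ and $\bar H=\frac12(H_1^{\otimes T}+H_2^{\otimes T})$. By reflection, it suffices to bound $P(1\notin\widehat C_1\mid g_1^0=2)$.

Choose $\tau\to\infty$ with $\tau^2T\log T=o(\log N)$. Let $Q=\mathcal N(0,\tau^2)$, and let $Q_0$ be $Q$ conditioned on $|y|\le K:=2\tau\sqrt{\log T}$. Put

$$s=T^{-2}\tau^{-1}\exp\Big(-\frac{\Delta^2}{2(\tau^2-1)}\Big),\qquad Q'=(1-s)Q_0+sH_2,\qquad m=\lceil Ts^{-T}\rceil=N^{o(1)} .$$

We have $(1-T^{-2})Q_0\le Q$ and $sH_2\le T^{-2}Q$. Therefore $Q=(1-2T^{-2})Q'+2T^{-2}Q''$ for some law $Q''$.

Replace $m$ units by members of group 1 with variance $\tau^2$. In each period, toss one common coin. With probability $1-2T^{-2}$, draw the outcomes of these units independently from $Q'$. Otherwise draw them independently from $Q''$. Conditional on the other memberships, this is an admissible DGP.

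Up to total variation $2/T$, the $m$ records are independent with law $Q'^{\otimes T}$. Each then has a random set $A$ of periods drawn from $H_2$, with the other periods drawn from $Q_0$. Call its conditional law $\nu_A$. With probability at least $1-e^{-T}$, some record has $A=\{1,\dots,T\}$. Condition on the sets $A$, and call the first such record the *target*. It has the law of a member of group 2, but excluding group 1 for it is an error.

By symmetry, it now suffices to prove that the other records, in random order, are within $o(1)$ in total variation of an i.i.d. sample from $\bar H$.

Let $\ell_A=d\nu_A/d\bar H$. If $|A|\le T/2$, compare $\nu_A$ with $H_1^{\otimes T}$. Under $\nu_A$ this gives

$$\log\ell_A\le\log2+TK^2/2+D^2/4+D|Z|,$$

with $Z$ a standard normal scalar. If $|A|>T/2$, comparison with $H_2^{\otimes T}$ gives $\log\ell_A\le\log2+(D+\sqrt TK)^2/4$. Since $TK^2=o(\log N)$, there is $c>0$ such that $\nu_A(\ell_A>N^{1-\epsilon/2})\le N^{-c}$ for all $A$ and large $N$.

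Consider one draw from $\nu_A$ shuffled with $n=N-m$ draws from $\bar H$. Its density relative to $\bar H^{\otimes(n+1)}$ is the average of $n+1$ values of $\ell_A$. Truncate $\ell_A$ at $N^{1-\epsilon/2}$ and bound the variance of the truncated average. This bounds the total variation distance by $(N^{1-\epsilon/2}/n)^{1/2}+2N^{-c}$. Replacing the $m-1$ non-target records one at a time multiplies the bound by at most $m=N^{o(1)}$. The product tends to zero. ∎

## B. Lemmas

**Lemma B.1 (Concealing members of a group).** *Let the records be independent with laws $P_1,\dots,P_N$. Fix $Q\in\mathcal Q(\beta_g^0)$ and $a,\theta\in(0,1)$. For $j\ne1$, let $t_j\ge0$ and $A_j$ satisfy $Q(A_j)\ge a$ and $P_j\ge t_jQ$ on $A_j$. Put $m=\theta a\sum_{j\ne1}t_j$, and suppose that $P_1\le(\theta m/2)Q$ on a set $A_1$. Then every honest symmetric confidence set satisfies*

$$P(g\notin\widehat C_1)\le\frac{\alpha}{a(1-\theta)}+2\theta+P_1(A_1^c).$$

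*Proof.* The bound is trivial if $m=0$. Otherwise put $Q_j=Q(\cdot\mid A_j)\le Q/a$ and $w_j=\theta at_j$. Then $w_jQ_j\le\theta P_j$. Hence $w_j\le\theta$, and

$$P_j=w_jQ_j+(1-w_j)P_j'\quad\text{for a law }P_j'\le P_j/(1-\theta).$$

We can therefore generate the data in two stages. First include each $j\ne1$ in a set $J$, independently with probability $w_j$. Then draw $W_1$ from $P_1$, and draw $W_j$ from $Q_j$ if $j\in J$ and from $P_j'$ otherwise. The size $|J|$ has mean $m$ and variance at most $m$. Chebyshev's inequality gives

$$P(|J|<m/2,\ W_1\in A_1)\le\frac4mP_1(A_1)\le2\theta. \tag{10}$$

Fix $J$ with $|J|\ge m/2$, and put $J^+=J\cup\{1\}$. Let $\mu$ be the conditional law of the data, restricted to $\{W_1\in A_1\}$ without renormalizing. Let $\nu$ be the result of permuting the records in $J^+$ uniformly at random.

For $k\in J^+$, the $k$th marginal of $\nu$ satisfies

$$\nu_k\le\frac{|J|/a+\theta m/2}{|J|+1}\,Q\le(1/a+\theta)Q .$$

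For the other units, $\nu_k\le P_k/(1-\theta)$. Put $P_k^*=Q$ for $k\in J^+$ and $P_k^*=P_k$ otherwise. With $\lambda=a(1-\theta)$, we obtain $\lambda\nu_k\le P_k^*$ for every $k$.

The measures $P_k^*-\lambda\nu_k$ have a common mass $r>0$. Define

$$P^*=\lambda\nu+r\bigotimes_{k=1}^N\frac{P_k^*-\lambda\nu_k}{r}.$$

This is a probability measure with marginals $P_k^*$. It is a DGP in which every unit of $J^+$ belongs to group $g$.

Let $E$ be the event that $g\notin\widehat C_k$ for some $k\in J^+$. Honesty and symmetry give

$$\alpha\ge P^*(E)\ge\lambda\nu(E)=\lambda\mu(E)\ge\lambda\mu(g\notin\widehat C_1).$$

Average over $J$, and add (10) and $P_1(A_1^c)$. ∎

**Lemma B.2 (Gaussian bounds).** *Let $Z\sim\mathcal N(0,I_T)$, $d\in\mathbb R^T$ and $x\ge0$. Then*

*(i) $P(\|Z\|>\rho\|Z-d\|)\le\delta/(G-1)$;*

*(ii) $P(\|Z\|-\|Z-d\|>x)\le\pi(x)$;*

*(iii) $\mathbb E\,\pi(x/\|Z\|)\le e^{-x}$.*

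*Proof.* (i) The event is empty if $d=0$. Otherwise it forces the angle $\varphi$ between $Z$ and $d$ to be acute, with $\sin\varphi<1/\rho$. Thus $\sqrt{T-1}\cot\varphi>t_*$, and the left side has the $t_{T-1}$ distribution.

(ii) On the event, the standard normal density satisfies

$$\phi(z)\le\phi(z-d)\exp(-x\|z-d\|-x^2/2).$$

Integrate the right side over $\mathbb R^T$.

(iii) Write the $\chi_T$ density as $k\,r^{T-1}e^{-r^2/2}$. The expectation equals

$$k^2\int_0^\infty\!\!\int_0^\infty(rs)^{T-1}\exp\Big(-\frac{s^2}2-\frac{(r+x/s)^2}2\Big)dr\,ds .$$

Substitute $w=rs$, and then $s^2=(w+x)e^z$. The integral becomes

$$\frac{k^2}2\int_0^\infty w^{T-1}\int_{-\infty}^\infty e^{-(w+x)\cosh z}\,dz\,dw .$$

Since $\cosh z\ge1$, this is at most $e^{-x}$ times its value at $x=0$. That value is $\pi(0)=1$. ∎

**Lemma B.3 (Limits).** *Suppose that Assumption 1(i)–(iii) holds.*

*(i) If $\nu_N$ converges weakly and $\mathrm{KL}(\mu_N\|\nu_N)$ is bounded, then $\mu_N$ has a weakly convergent subsequence.*

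*(ii) If $\mu_N\to\mu$ weakly and $\|[\mu_N]-[\nu_N]\|_1\to0$, then $\nu_N\to\mu$ weakly.*

*(iii) The map $I_g(F,\cdot):\mathcal S\to[0,\infty]$ is continuous, and its defining infimum is attained when finite.*

*Proof.* (i) Apply (5) to complements of compact sets. This shows that $\mu_N$ is tight.

(ii) Couple draws from $\mu_N$ and $\nu_N$ so that they lie in the same cell with probability tending to one. By tightness and Assumption 1(ii), their distance tends to zero in probability.

(iii) Let $H_n\to H$ in $\mathcal S$. Assumption 1(iii) gives $\mathrm{KL}(Q\|H_n)\to\mathrm{KL}(Q\|H)$ whenever the latter is finite. This proves upper semicontinuity.

Now take a subsequence along which $I_g(F,H_n)$ has a finite limit, with near-minimizers $Q_n$. By (i) and closedness, $Q_n\to Q\in\mathcal F_g$ along a further subsequence. Lower semicontinuity of divergence bounds $\mathrm{KL}(F\|Q)+\mathrm{KL}(Q\|H)$ by that limit. This proves lower semicontinuity of $I_g(F,\cdot)$. Taking $H_n=H$ proves attainment. ∎

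**Lemma B.4 (The coefficient set).** *Under Assumption 1,*

$$\sup_{\beta\in\widehat{\mathcal B}}\max_g\|\beta_g-\beta_g^0\|=o_p(1).$$

*Under Assumption 2,*

$$\sup_{\beta\in\widehat{\mathcal B}}\max_{j,g}\|X_j(\beta_g-\beta_g^0)\|=O_p(\sigma).$$

*Proof.* Only unknown coefficients need an argument. Call unit $j$ *imprecise* if $B_j$ is not contained in the ball of radius $r$ around its true coefficient. Suppose that at most $\kappa N$ units are imprecise and that the true first coefficients are more than $2r$ apart.

Take $\beta\in\widehat{\mathcal B}$. Each group has more than $2\kappa N$ members, so it has a member that is not imprecise and whose set $B_j$ contains a component of $\beta$. Each of the $G$ disjoint balls therefore contains a component. The ordering of labels gives $\|\beta_g-\beta_g^0\|\le r$ for all $g$. By Markov's inequality, it remains to bound the probability that a given unit is imprecise.

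*Model 1.* Fix $r>0$. Uniformly in $j$, we have $\|\hat f_j-[F_j]\|_1\le(m_T/T)^{1/4}$ with probability tending to one. For large $N$, this event prevents unit $j$ from being imprecise.

Indeed, suppose otherwise. By compactness and Pinsker's inequality, some subsequence has a fixed group $g$, laws $H_N\to H$ in $\mathcal S\cap\mathcal F_g$, coefficients $b_N\to b\ne\beta_g^0$, and laws $Q_N\in\mathcal F(b_N)$ with $\|[Q_N]-[H_N]\|_1\to0$. Lemma B.3(ii) gives $Q_N\to H$. Then $H\in\mathcal F(b)\cap\mathcal F(\beta_g^0)$, contrary to Assumption 1(iv).

*Model 2.* The $F_{p,T-p}$ quantiles at a fixed level are bounded over $T>p$. Together with the eigenvalue condition, this gives

$$\mathbb E\sup_{b\in B_j}\|b-\beta^0_{g_j^0}\|\le C\sigma/\sqrt T .$$

For $r=M\sigma/\sqrt T$, more than $\kappa N$ units are therefore imprecise with probability at most $C/(M\kappa)$. The upper bound on the eigenvalues converts the resulting bound on $\|\beta_g-\beta_g^0\|$ into the stated one. ∎
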